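# Confidence intervals for every cell of a balanced normal matrix with ordered rows and columns, and a limit on universal domination

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the entries of a matrix be independent normal variables with a known common variance, and let their means be nondecreasing along rows and columns. We ask whether the usual confidence interval for a cell keeps its coverage probability when it is recentred at an order-restricted estimate. For matrices of any size, every cell and every ordered mean, we prove that it does for the restricted maximum likelihood estimator at all levels of 80% or more, and for the row and column estimator of Teoh, Nyska, Wormser and Peddada (2008) at all levels of 95% or more. Some condition on the level is unavoidable. When both dimensions are large enough, no nonrandomized order-respecting estimator that is nondecreasing in the data keeps the nominal coverage in every cell at every level. We also treat an arbitrary partial order in which each parameter has at most $D$ immediate successors and at most $D$ immediate predecessors. With equal variances, the restricted maximum likelihood interval of half-width $t$ standard errors keeps its coverage if $t^2\ge 2\log D+2$. For large $D$ this condition is best possible up to the additive constant.

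## 1. Introduction

Experiments that cross two ordered factors, such as dose and duration of exposure, produce a matrix of means that is expected to increase along each row and each column. An investigator would like to report estimates that obey this ordering, together with a margin of error for each cell. The simplest course is to attach the usual margin of error to the order-restricted estimate. This is justified only if moving the centre of the interval does not lower its coverage probability.

For independent normal observations under a *simple order*, $\theta_1\le\cdots\le\theta_p$, the matter is settled. Lee [10] showed that the restricted maximum likelihood estimator (RMLE) has smaller mean squared error in each coordinate than the unrestricted estimator (UMLE). Kelly [9] showed that its absolute error is stochastically smaller. The recentred interval is therefore valid at every confidence level, a property known as *universal domination* (Hwang [7]).

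Other orders behave differently. Under the *simple tree order*, $\theta_0\le\theta_i$ for all $i$, the RMLE of $\theta_0$ fails when there are many treatments (Lee [11], Hwang and Peddada [8]). Hwang and Peddada constructed alternative estimators, and proved domination results for tree, umbrella and loop orders. Their construction starts from *nodal* parameters, those comparable with all others. In a matrix with at least two rows and two columns, only two corner cells are nodal.

Concern about the RMLE led Teoh et al. [17] to propose a simple estimator for matrices. Building on Dykstra and Robertson [6] and on [8], they smooth columns and rows in succession. They proved that one cycle suffices for rank-one weights, and studied the risk by simulation. Coverage in individual cells was not addressed. Other work on intervals concerns simultaneous bands (Chernozhukov et al. [3]), the simple order (Park et al. [13]) or large samples (Deng et al. [4]). We know of no earlier finite-sample guarantee for the recentred interval in all cells of a matrix of arbitrary size.

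In this article we show that, for balanced normal matrices, Kelly's theorem survives at the confidence levels used in practice, but that no monotone estimator can preserve it at all levels in large matrices. Section 2 gives the main tool, a comparison of gains and losses in coverage based on Gaussian isoperimetry. In Section 3 we apply it to the RMLE, under matrix orders and under arbitrary partial orders, and to the estimator of [17]. That section also treats estimated and unequal variances. The impossibility theorem is proved in Section 4. Section 5 illustrates the results with a treatment by dose design, and Section 6 lists what remains open.

## 2. Coverage probabilities of order-restricted estimators

### 2.1. Notations and a brief review

Let $V$ be a finite partially ordered set, whose elements we call cells. Let $\Theta$ be the set of $\theta\in\mathbb R^V$ with $\theta_u\le\theta_v$ whenever $u\le v$. We observe independent $X_v\sim N(\theta_v,\sigma_v^2)$, where $\theta\in\Theta$. Except in Section 3.3, the variances are known and equal, and we scale them to 1.

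The *matrix order* is the componentwise order on $\{1,\dots,I\}\times\{1,\dots,J\}$. We write ${\uparrow}v=\{u:u\ge v\}$ and ${\downarrow}v=\{u:u\le v\}$. For an integer $D\ge1$, an order has *branching at most $D$* if each cell has at most $D$ immediate successors and at most $D$ immediate predecessors.

The RMLE is given by the max-min formula (Robertson et al. [14])

$$
\hat\theta_v=\max_{U\ni v}\ \min_{K\ni v}\ \operatorname{Av}(U\cap K). \tag{2.1}
$$

Here $U$ ranges over upper sets, $K$ ranges over lower sets, and $\operatorname{Av}$ is the average of the data with weights $\sigma_u^{-2}$. For a balanced matrix, let $\mathfrak R$ and $\mathfrak C$ apply (2.1) within each row and within each column, respectively. The *row and column estimator* of [17] is then

$$
\tilde\theta=\tfrac12\{\mathfrak R(\mathfrak C X)+\mathfrak C(\mathfrak R X)\}.
$$

It lies in $\Theta$ by Theorem 2.1 of that paper.

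An estimator is a Borel map $\delta:\mathbb R^V\to\mathbb R^V$, so it is nonrandomized. It is *order-respecting* if its values lie in $\Theta$. It is *monotone* if $x\le x'$ implies $\delta(x)\le\delta(x')$, componentwise. It is *equivariant* if $\delta(x+c\mathbf 1)=\delta(x)+c\mathbf 1$. Both $\hat\theta$ and $\tilde\theta$ have all three properties.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$. We call $\delta$ *$t$-valid at $v$* if

$$
P_\theta(|\delta_v-\theta_v|\le t\sigma_v)\ge 2\Phi(t)-1\qquad\text{for every }\theta\in\Theta .
$$

We shall use three standard facts.

*Normal tails.* The hazard rate $\phi/\bar\Phi$ is increasing, and the mean excess $m(t)=\phi(t)/\bar\Phi(t)-t$ is positive and decreasing. In particular $\bar\Phi(t)e^{t^2/2}$ is decreasing. Hence

$$
a_k(t)=\frac{\bar\Phi(t\sqrt k)}{\bar\Phi(t)}\ \text{ is nonincreasing in }t>0,\qquad a_{k+1}(t)\le e^{-t^2/2}a_k(t). \tag{2.2}
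$$

*Isoperimetry.* Let $Y$ be normal with any mean and identity covariance. If $B$ contains every point within Euclidean distance $c\ge0$ of a point of $A$, then $P(Y\in B)\ge\Phi\{\Phi^{-1}(P(Y\in A))+c\}$ (Borell [2], Sudakov and Tsirel'son [16]). By log-concavity of $\Phi$, the ratio $\Phi(c-z)/\bar\Phi(z)$ is nondecreasing in $z$. Therefore

$$
0\le\ell\le\min\{P(Y\in A),\bar\Phi(z)\}\quad\Longrightarrow\quad P(Y\in B)\ge\ell\,\frac{\Phi(c-z)}{\bar\Phi(z)}. \tag{2.3}
$$

*Cyclic shifts.* For i.i.d. variables with running means $M_1,M_2,\dots$,

$$
P(M_1\le t,\dots,M_{k-1}\le t,\ M_k>t)\le P(M_k>t)/k. \tag{2.4}
$$

Indeed, at most one of the $k$ cyclic shifts of a sequence lies in the event on the left. Two such shifts would split the sequence into two parts, each with mean at most $t$. This device is classical (cf. Spitzer [15]).

### 2.2. Gains and losses in coverage

Fix a cell $v$, a mean $\theta\in\Theta$ and a monotone equivariant estimator. We may assume that $\theta_v=0$. Write $\delta_v=f(\xi,Y)$, where $\xi=X_v$ and $Y$ collects the other observations. Define

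$$
G(t)=P(f\le t<\xi),\qquad L(t)=P(f<-t\le\xi).
$$

Thus $G$ is the probability that the estimate is pulled down across the upper limit, and $L$ is the probability that it is pulled down across the lower limit. For upward movements put $G^*(t)=P(\xi<-t\le f)$ and $L^*(t)=P(\xi\le t<f)$. Then

$$
P(|f|\le t)-P(|\xi|\le t)=\{G(t)-L(t)\}+\{G^*(t)-L^*(t)\}. \tag{2.5}
$$

Both $\hat\theta$ and $\tilde\theta$ change sign when the data change sign and the order is reversed. This operation exchanges the two terms of (2.5) and preserves all our hypotheses. So in each proof of validity it suffices to show that $G\ge L$.

We need the estimator to pull with some minimum strength. The condition is that, for some $\kappa>0$,

$$
f(x,y)<x\ \text{ and }\ x'>x\quad\Longrightarrow\quad f(x',y)-f(x,y)\le\frac{x'-x}{1+\kappa}. \tag{2.6}
$$

To check it, note that $x-f(x,y)$ is nondecreasing in $x$, so the inequality $f<x$ persists as $x$ increases. The RMLE is continuous and piecewise linear. Each piece is either $x$ itself or an average of at least two observations. Hence (2.6) holds with $\kappa=1$. Each piece of $\mathfrak R\mathfrak C$ or $\mathfrak C\mathfrak R$ is an average of averages, and it either equals $x$ or has slope at most $1/2$ in $x$. A piece of $\tilde\theta_v$ other than $x$ thus has slope at most $3/4$, and (2.6) holds with $\kappa=1/3$.

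**Example 2.1** (Two cells). For the lower of two ordered cells, the RMLE is $f(x,y)=\min\{x,(x+y)/2\}$. A loss requires $Y<-t$. A gain occurs at $\xi=t+b$ as soon as $Y<t-b$, which for small $b$ is a much likelier event. In general, the two events are complicated sets of unknown probability. The next lemma uses only the fact that one contains a neighbourhood of the other.

**Lemma 2.1.** *Suppose that all variances equal 1 and that $f$ is monotone, equivariant and satisfies (2.6). Let $t\ge1.28$ and $0<\beta<1$. Define $z$ by $\bar\Phi(z)=\beta\bar\Phi(t)$, and put*

$$
h(t)=\Phi(2t-z)-\frac{m(t)}{\kappa\sqrt{2\pi}} .
$$

*If $L(t)\le\beta\bar\Phi(t)$, then $G(t)\ge h(t)L(t)/\beta$. For fixed $\beta$ and $\kappa$, the function $h$ is increasing.*

*Proof.* Let $S_s=\{y:f(s,y)<s\}$. This is a decreasing set, and $S_{s+c}=S_s+c\mathbf 1$. If $y\in S_s$ and $\|y'-y\|\le c$, then $y'-c\mathbf 1\le y$, so $y'\in S_{s+c}$.

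The event $f<-t\le\xi$ implies $Y\in S_{-t}$. We can therefore apply (2.3) with $\ell=L(t)$ to get

$$
P(Y\in S_{-t+c})\ge L(t)\,\Phi(c-z)/\bar\Phi(z),\qquad c\ge0 .
$$

If $b>0$ and $y\in S_{t-b/\kappa}$, then (2.6) gives

$$
f(t+b,y)<t-\frac b\kappa+\frac{b+b/\kappa}{1+\kappa}=t .
$$

Since $\xi$ and $Y$ are independent,

$$
G(t)\ge\int_0^\infty\phi(t+b)\,P(Y\in S_{t-b/\kappa})\,db
\ge\frac{L(t)}{\beta\bar\Phi(t)}\int_0^{2\kappa t}\phi(t+b)\,\Phi(2t-z-b/\kappa)\,db. \tag{2.7}
$$

The last factor in the integrand is at least $\Phi(2t-z)-b/(\kappa\sqrt{2\pi})$. This linear function is negative for $b>2\kappa t$, because $2t>\sqrt{2\pi}$. Integrating it against $\phi(t+b)$ over $(0,\infty)$ shows that the last integral is at least $h(t)\bar\Phi(t)$.

Finally, $z-t$ is nonincreasing in $t$ because the hazard rate increases, and $m$ is decreasing. Hence $h$ is increasing. □

Table 1 lists the three cases that we need. In each, $h(t)>\beta$ for every $t\ge t_0$. All numerical inequalities in this paper can be checked with a table of the normal distribution and a calculator.

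TABLE 1
*Constants in Lemma 2.1, from $\bar\Phi(1.28)\approx0.10027$ and $\bar\Phi(1.95)\approx0.02559$*

| Case | $\kappa$ | $\beta$ | $t_0$ | $z$ is below | $m(t_0)$ is below | $h(t_0)$ exceeds |
|---|---|---|---|---|---|---|
| A | 1 | 0.65 | 1.28 | 1.52 | 0.474 | 0.66 |
| B | 1/3 | 0.48 | 1.95 | 2.25 | 0.380 | 0.49 |
| C | 1 | 0.25 | 1.95 | 2.50 | 0.380 | 0.76 |

**Remark 2.1.** The coverage tends to its nominal value as the means move apart, so no argument that loses a fixed amount of probability can prove validity. Lemma 2.1 turns a crude bound on $L$, uniform in $\theta$, into a comparison of $G$ and $L$ at the same $\theta$.

## 3. Confidence intervals under order restrictions

### 3.1. The restricted maximum likelihood estimator

Let $N_k(v)$ be the larger of two counts: the number of $k$-element lower sets of ${\uparrow}v$, and the number of $k$-element upper sets of ${\downarrow}v$.

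**Proposition 3.1.** *For any partial order and equal variances, the RMLE is $t$-valid at $v$ if $t\ge1.28$ and*

$$
\sum_{k\ge2}\frac{N_k(v)}{k}\,a_k(t)\le0.65. \tag{3.1}
$$

*Proof.* Let $\theta_v=0$ and $\varepsilon=X-\theta$. Take $U={\uparrow}v$ in (2.1), as is customary in risk bounds for isotonic regression (cf. Deng and Zhang [5]). Since $\theta\ge0$ on ${\uparrow}v$, we obtain $\hat\theta_v\ge\min_S\bar\varepsilon_S$. Here $S$ ranges over the nonempty lower sets of ${\uparrow}v$, and $\bar\varepsilon_S$ is the mean error on $S$.

If $\hat\theta_v<-t\le X_v$, there is a set $S$, minimal under inclusion, with $\bar\varepsilon_S<-t$. It has $k\ge2$ elements. Fix in advance, for each $S$, a listing of its cells that is compatible with the order. Every proper initial segment is a lower set of ${\uparrow}v$, so for a minimal $S$ its mean error is at least $-t$. By (2.4), a given $S$ is minimal with probability at most $\bar\Phi(t\sqrt k)/k$. Hence

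$$
L(t)\le\bar\Phi(t)\sum_{k\ge2}N_k(v)\,a_k(t)/k. \tag{3.2}
$$

Case A of Lemma 2.1 gives $G(t)\ge L(t)$. □

**Theorem 3.1.** *Under the matrix order with equal variances, for all $I$ and $J$, the RMLE is $t$-valid at every cell for every $t\ge1.28$. This includes all confidence levels of 80% or more.*

*Proof.* The sets counted by $N_k(v)$ are Young diagrams, so $N_k(v)\le p(k)$, the number of partitions of $k$. The values $p(2),\dots,p(6)$ are $2,3,5,7,11$. The inequality $p(k)\le p(k-1)+p(k-2)$ (Andrews and Eriksson [1]) gives $p(k)\le11(5/3)^{k-6}$ for $k\ge6$.

By (2.2) it suffices to check (3.1) at $t=1.28$. There $a_2,\dots,a_6$ are at most $0.351$, $0.133$, $0.0523$, $0.0211$ and $0.0086$, and $(5/3)e^{-t^2/2}<0.735$. The sum in (3.1) is therefore at most

$$
0.351+0.133+\tfrac54(0.0523)+\tfrac75(0.0211)+\tfrac{11}{6}\cdot\frac{0.0086}{1-0.735}<0.64 .\qquad\square
$$

For a general order, a level depending only on the branching suffices, however many parameters there are.

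**Theorem 3.2.** *Suppose that the variances are equal.*

*(a) Under any partial order with branching at most $D$, the RMLE is $t$-valid at every cell if $t\ge\sqrt{2\log D+2}$.*

*(b) For all sufficiently large $t$, the RMLE is not $t$-valid at the control of a simple tree order with $D\ge100e^{t^2/2}$ treatments.*

*Proof.* (a) In a lower set of ${\uparrow}v$, every cell other than $v$ is an immediate successor of another cell of the set. Number the immediate successors of each cell, and choose one parent for each cell of the set other than $v$. This encodes the set injectively as a subtree, containing the root, of the infinite $D$-ary tree. Such subtrees are counted by the Fuss–Catalan numbers. The same argument applies to ${\downarrow}v$, so

$$
N_k(v)\le\frac1k\binom{Dk}{k-1}\le\frac{(Dk)^{k-1}}{k!}\le\frac{(eD)^{k-1}}{k}. \tag{3.3}
$$

By (2.2), $a_k(t)\le e^{-(k-1)t^2/2}\le(eD)^{-(k-1)}$. The sum in (3.1) is thus at most $\pi^2/6-1<0.65$. Also $t\ge\sqrt2>1.28$, so Proposition 3.1 applies.

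(b) Take $\theta=0$. By (2.1), $\hat\theta_0\le(X_0+\min_{i\ge1}X_i)/2$. For $1\le b\le2$ and large $t$,

$$
P\big(\min_{i\ge1}X_i<-t-b\big)\ge\tfrac12\min\{1,D\bar\Phi(t+b)\}\ge50e^{t^2/2}\bar\Phi(t+b).
$$

Conditioning on $X_0=-t+b$ gives, as $t\to\infty$,

$$
\frac{P(\hat\theta_0<-t)}{\bar\Phi(t)}\ge50\int_1^2e^{t^2/2}\phi(t-b)\frac{\bar\Phi(t+b)}{\bar\Phi(t)}\,db\longrightarrow\frac{50}{\sqrt{2\pi}}\int_1^2e^{-b^2}db>2.6 .
$$

Validity would require this ratio to be at most 2. □

**Remark 3.1.** Part (a) covers balanced $d$-way arrays that increase in each index, with $D=d$. It also shows that 99% intervals are valid under every order with branching at most 10.

### 3.2. The row and column estimator

**Theorem 3.3.** *Under the matrix order with equal variances, for all $I$ and $J$, the estimator $\tilde\theta$ is $t$-valid at every cell for every $t\ge1.95$. This includes all confidence levels of 95% or more.*

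*Proof.* Let $\theta_v=0$. Denote the negatives of the errors in ${\uparrow}v$ by $\zeta_{ij}$, with indices shifted so that $v=(1,1)$. Extend them to an infinite array of independent standard normal variables. Put

$$
Z_j=\sup_k\frac{\zeta_{1j}+\dots+\zeta_{kj}}k,\qquad W=\sup_k\frac{Z_1+\dots+Z_k}k ,
$$

and define $W'$ in the same way from the transposed array. The $Z_j$ are i.i.d.

Applying (2.1) in each of the two passes gives $\tilde\theta_v\ge-(W+W')/2$. The variables $W$ and $W'$ have the same law. Both are at least $Z_1$, and $Z_1\ge\zeta_{11}=-X_v$. It follows that

$$
L(t)\le P(Z_1>t)-\bar\Phi(t)+2P(Z_1\le t<W). \tag{3.4}
$$

For $t\ge1.95$ we have

$$
\bar\Phi(t)\le0.026,\quad a_2\le0.114,\quad a_3\le0.0144,\quad a_{k+1}\le0.15\,a_k. \tag{3.5}
$$

We need two bounds on $Z_1$. First, (2.4) and (3.5) give

$$
P(Z_1>s)\le\bar\Phi(s)\sum_{k\ge1}a_k(s)/k\le1.063\,\bar\Phi(s),\qquad s\ge1.95. \tag{3.6}
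$$

Second, embed the partial sums in a Brownian motion $B$. Time inversion and the reflection principle give $P(Z_1>s)\le P(\sup_{r\ge1}B(r)/r>s)=2\bar\Phi(s)$ for $s\ge0$. So $Z_1$ is stochastically smaller than $|\zeta|$. Here and below $\zeta,\zeta'$ are independent standard normal variables.

Split the event $Z_1\le t<W$ according to the first $k\ge2$ with $Z_1+\dots+Z_k>kt$. The contribution of $k=2$ is at most

$$
\begin{aligned}
1.063\,E\,\bar\Phi\{2t-\min(|\zeta|,t)\}
&\le1.063\{2P(\zeta\le t,\ \zeta+\zeta'>2t)+2\bar\Phi(t)^2\}\\
&=1.063\{\bar\Phi(t\sqrt2)+\bar\Phi(t)^2\}.
\end{aligned}
$$

For $k\ge3$, use (2.4), the comparison with $|\zeta|$, and a union bound over $2^k$ choices of signs. The contribution is at most $2^k\bar\Phi(t\sqrt k)/k$. By (3.5), these terms sum to at most $\frac83(0.0144/0.7)\bar\Phi(t)<0.055\,\bar\Phi(t)$. Substituting in (3.4),

$$
L(t)/\bar\Phi(t)\le0.063+2\{1.063(0.114+0.026)+0.055\}<0.48 .
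$$

Case B of Lemma 2.1 completes the proof. □

**Remark 3.2.** We have $L(t)>0$ whenever some cell lies above $v$, and $h(t)/\beta>1$ in Table 1. So if $IJ>1$, the coverage in Theorems 3.1 and 3.3 strictly exceeds the nominal value at every $\theta\in\Theta$.

### 3.3. Estimated or unequal variances

**Corollary 3.1.** *Under the matrix order, let the common variance $\sigma^2$ be estimated by $s^2$, independent of $X$, with $\nu s^2/\sigma^2\sim\chi^2_\nu$ and $\nu\ge60$. Then for all $t\ge1.95$, all cells $v$ and all $\theta\in\Theta$,*

$$
P_\theta(|\hat\theta_v-\theta_v|\le ts)\ge P_\theta(|X_v-\theta_v|\le ts).
$$

*Proof.* Take $\sigma=1$, and let $\pi_0=P(Y\in S_0)$ in the notation of the proof of Lemma 2.1. For every $r>0$ we have $L(r)\le\pi_0$. For $r\ge1.28$ we have shown that $G(r)\ge L(r)$.

Let $r\ge1.95$. Then (3.2), (3.5) and $p(k+1)\le2p(k)$ give $L(r)\le0.135\,\bar\Phi(r)$. Hence $G(r)\ge3L(r)$ by Case C. The first inequality of (2.7) gives $G(r)\ge\pi_0\{\bar\Phi(r)-\bar\Phi(2r)\}$. Altogether, for all $r>0$,

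$$
G(r)-L(r)\ge\pi_0\,\psi(r),\qquad \psi(r)=0.6\,\bar\Phi(r)1_{\{r\ge1.95\}}-1_{\{r<1.28\}} .
$$

It remains to show that $E\psi(ts)\ge0$. The Chernoff bound $(xe^{1-x})^{\nu/2}$ gives $P(s^2<0.431)<0.0003$ and $P(s^2>1.39)<0.163$. A log-concave law puts mass at least $1/e$ above its mean (Lovász and Vempala [12]), so $P(s^2\ge1)>0.367$. Therefore

$$
E\psi(1.95s)\ge0.6\,\bar\Phi(2.3)(0.367-0.163)-0.0003>0 .
$$

For larger $t$, the density ratio $\Lambda$ of $ts$ to $1.95s$ is increasing. Since $\psi\le0$ below $1.28$ and $\psi\ge0$ above it, $E\psi(ts)\ge\Lambda(1.28)E\psi(1.95s)>0$. □

For unequal variances we obtain a cruder threshold, which is again free of the number of cells.

**Theorem 3.4.** *Suppose that the order has branching at most $D$ and that the known variances satisfy $\max_u\sigma_u^2\le\tau\min_u\sigma_u^2$. Then the RMLE is $t$-valid at every cell if $t\ge\sqrt{32\tau\log(6D\tau)}$.*

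*Proof.* Take $\theta_v=0$ and $\sigma_v=1$, so that every weight is at least $1/\tau$. We use the norm $\|y\|^2=\sum y_u^2/\sigma_u^2$, for which (2.3) holds. For $b>0$ put

$$
T_b=\{y:f(-t+b,y)<-t\},\qquad T=\{y:f(t+1/t,y)<t\},
$$

$$
z_b=\inf_{w\ge1/\tau}\Big(\tfrac34t\sqrt w+b/\sqrt w\Big).
$$

We first show that $y\in T_b$ and $\|y'-y\|\le z_b$ imply $y'\in T$. Move the triple $(x,s,y)$ linearly from $(-t+b,-t,y)$ to $(t+1/t,t,y')$ in unit time. Then $x>s$ throughout. As long as $f<s$, each linear piece of $f$ is the weighted average of $x$ and of other cells with total weight $w\ge1/\tau$. By the Cauchy–Schwarz inequality, the derivative of $s-f$ on that piece is at least

$$
\frac{2tw+b-1/t-z_b\sqrt w}{1+w}\ge\frac{\frac54tw-1/t}{1+w}>0 .
$$

Thus $s-f$ stays positive, and $y'\in T$.

Next, if $Y\in T_b$, some lower set of ${\uparrow}v$ with $k\ge2$ cells has weighted average below $-t$ when $x=-t+b$. Let $w\ge(k-1)/\tau$ be the weight of its cells other than $v$. For a given set this has probability at most

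$$
\bar\Phi(t\sqrt w+b/\sqrt w)\le\bar\Phi(z_b+t\sqrt w/4)\le\bar\Phi(z_b)e^{-t^2w/32}.
$$

Summing with (3.3) gives $P(Y\in T_b)\le\bar\Phi(z_b)\sum_{j\ge1}(e/6)^j\le\bar\Phi(z_b)$. Now (2.3), with $c=z=z_b$, yields

$$
P(Y\in T_b)\le2\bar\Phi(z_b)P(Y\in T)\le e^{-z_b^2/2}P(Y\in T).
$$

Since $z_b^2\ge3tb$ and $z_b^2\ge9t^2/(16\tau)$, we have $z_b^2/2\ge tb+3\lambda$, where $\lambda=t^2/(32\tau)$. Using $\phi(t)\le2t\bar\Phi(t)$, we get

$$
L(t)=\int_0^\infty\phi(t-b)P(Y\in T_b)\,db\le\sqrt{2\pi}\,te^{-3\lambda}\,\bar\Phi(t)P(Y\in T).
$$

As $e^\lambda\ge6\tau$, we have $e^{3\lambda}\ge36\sqrt{\tau\lambda}>2\sqrt{2\pi}\,t$. So $L(t)\le\frac12\bar\Phi(t)P(Y\in T)$. On the other hand,

$$
G(t)\ge\{\bar\Phi(t)-\bar\Phi(t+1/t)\}P(Y\in T)\ge(1-e^{-1})\bar\Phi(t)P(Y\in T).\qquad\square
$$

## 4. Failure of universal domination

Every result of Section 3 restricts the confidence level, whereas Kelly's theorem does not. The following example shows that $\tilde\theta$ needs such a restriction.

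**Example 4.1.** Let $\theta=0$ and $I=J=n$. By (2.1), $(\mathfrak R\mathfrak C X)_{11}$ is at most $n^{-1}\sum_j\min(X_{1j},\bar X_{\cdot j})$, where $\bar X_{\cdot j}$ is the mean of column $j$. As $n\to\infty$ this bound converges in probability to $-1/\sqrt{2\pi}$. The same is true with rows and columns exchanged. So for $t=0.39$, a nominal level of about 30%, the coverage of $\tilde\theta_{11}\pm t$ tends to zero.

One might hope that a better smoother would restore validity at all levels. The next theorem excludes every monotone one, equivariant or not. The class contains isotonic regression with any fixed positive weights, $\tilde\theta$, and the block max-min estimator studied in [5].

**Theorem 4.1.** *For each $\epsilon>0$ there is a $t_\epsilon>0$ with the following property. Let $0<t<t_\epsilon$, and consider the matrix order with unit variances and $I,J\ge t^{-2}$. For every monotone order-respecting estimator $\delta$ there are a cell $v$ and a $\theta\in\Theta$ such that*

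$$
P_\theta(|\delta_v-\theta_v|\le t)\le t^{4/3-\epsilon}.
$$

*The nominal coverage is asymptotic to $t\sqrt{2/\pi}$. Consequently, once $\min(I,J)$ exceeds an absolute constant, no monotone order-respecting estimator universally dominates the UMLE in every cell.*

*Proof.* Let $\rho$ be the infimum of the coverage over all cells and all $\theta\in\Theta$. Let $Q$ consist of the first $n=\lfloor t^{-2}\rfloor$ rows and columns. The idea is that good coverage makes certain events likely, while the order restriction makes many of them disjoint.

*Step 1 (Events that fix the sign of an estimate).* For $u\in Q$ define

$$
\begin{aligned}
A_u&=\{x:\delta_u(x')>0\text{ for all }x'\text{ that agree with }x\text{ on }{\uparrow}u\},\\
A'_u&=\{x:\delta_u(x')<0\text{ for all }x'\text{ that agree with }x\text{ on }{\downarrow}u\}.
\end{aligned}
$$

By monotonicity, $A_u$ is increasing and $A'_u$ is decreasing.

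Let $\varepsilon$ be the matrix of errors. Take $\theta=2t$ on ${\uparrow}u$ and $\theta=-M$ elsewhere, with $M>0$. This mean lies in $\Theta$, and coverage at $u$ implies $\delta_u>0$. As $M\to\infty$, the events $\{\delta_u(\theta+\varepsilon)>0\}$ decrease to $\{\varepsilon+2t\mathbf 1\in A_u\}$. Hence $P(\varepsilon+2t\mathbf 1\in A_u)\ge\rho$. Likewise $P(\varepsilon-2t\mathbf 1\in A'_u)\ge\rho$.

*Step 2 (Reduction to a row and a column).* Let $R_u$ be the set of $x$ that agree with some member of $A_u$ on those cells of $Q\cap{\uparrow}u$ that lie in the row of $u$. Define $C_u$ in the same way with the column of $u$. Define $R'_u$ and $C'_u$ from $A'_u$ and ${\downarrow}u$. The first two sets are increasing and the last two are decreasing. All these sets are Borel, since monotonicity reduces each quantifier to one over integer constants. Clearly $A_u\subset R_u\cap C_u$ and $A'_u\subset R'_u\cap C'_u$.

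We claim that

$$
R_u\cap R'_v=\emptyset\qquad\text{if }u\le v\text{ lie in the same row of }Q, \tag{4.1}
$$

and similarly for columns. Indeed, ${\uparrow}u\cap{\downarrow}v$ is just the row segment from $u$ to $v$. A point of $R_u\cap R'_v$ would give members of $A_u$ and $A'_v$ that agree on this segment. Some matrix $x$ would then agree with the first on ${\uparrow}u$ and with the second on ${\downarrow}v$. It would satisfy $\delta_u(x)>0>\delta_v(x)$, contrary to the order restriction.

From now on probabilities are computed at $\theta=0$. Let $\rho_0$ be the least of the numbers $P(R_u\cap C_u)$ and $P(R'_u\cap C'_u)$, $u\in Q$. Each of these events depends on at most $2n$ coordinates. Shifting those coordinates by $\pm2t$ is a shift of squared length at most 8. Hölder's inequality, applied to the likelihood ratio, gives

$$
\rho\le e^{4(\omega-1)}\rho_0^{\,1-1/\omega}\qquad\text{for every }\omega>1. \tag{4.2}
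$$

We may therefore assume that $\rho_0>0$.

*Step 3 (The shared coordinate).* For $0<s<1$, let $g_u(s)$ and $c_u(s)$ be the conditional probabilities of $R_u$ and $C_u$ given $X_u=\bar\Phi^{-1}(s)$. Let $g'_u(s)$ and $c'_u(s)$ be those of $R'_u$ and $C'_u$ given $X_u=-\bar\Phi^{-1}(s)$. All four functions are nonincreasing. Given $X_u$, the row and column events are independent, so

$$
\int_0^1g_uc_u\,ds\ge\rho_0,\qquad\int_0^1g'_uc'_u\,ds\ge\rho_0 .
$$

Define $\eta\in(0,1)$ by

$$
\rho_0/2=\int_0^1\min(1,\eta/s)\,ds=\eta\{1+\log(1/\eta)\}.
$$

For each $u$ there are then $p,q\in(0,1)$ with $p\,g_u(p)c_u(p)\ge\eta$ and $q\,g'_u(q)c'_u(q)\ge\eta$. In particular $r_u=\min(p,q)\ge\eta$. Evaluating all four functions at $r_u$, we obtain

$$
(r_u\,g_ug'_u)(r_u\,c_uc'_u)\ge\frac{r_u^2\eta^2}{pq}\ge\eta^3 .
$$

So at each cell one of the two factors is at least $\gamma=\eta^{3/2}$. After transposing if necessary, some row of $Q$ contains at least $n/2$ cells with

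$$
r_u\,g_u(r_u)\,g'_u(r_u)\ge\gamma .
$$

For these cells, round $r_u$ and $g_u(r_u)$ down to powers of 2. There are at most $H^2$ possible pairs, where $H=2+\log_2(1/\gamma)$. Hence some $N\ge n/(2H^2)$ cells share one rounded pair $(r,\alpha)$. Put $\alpha'=\gamma/(4r\alpha)$. At each of these $N$ cells,

$$
g_u(s)\ge\alpha\quad\text{and}\quad g'_u(s)\ge\alpha'\qquad\text{for all }s\le r. \tag{4.3}
$$

*Step 4 (Counting disjoint events).* Let $l=\lceil1/r\rceil$, and let $F$ be a group of $l$ of the $N$ cells. Decompose according to the leftmost $u\in F$ with $X_u>\bar\Phi^{-1}(r)$. The event $R_u$ does not depend on coordinates to the left of $u$, so (4.3) gives

$$
P\Big(\bigcup_{u\in F}R_u\Big)\ge\{1-(1-r)^l\}\alpha\ge\alpha/2 .
$$

Using the rightmost $u\in F$ with $X_u<-\bar\Phi^{-1}(r)$, we get $P(\bigcup_{u\in F}R'_u)\ge\alpha'/2$ in the same way.

From the $N$ cells, taken from left to right, form $\lfloor N/(2l)\rfloor$ consecutive blocks. Each block consists of a left group and a right group of $l$ cells. To a block attach the event that $R'_v$ holds for some $v$ in its left group and $R_u$ holds for some $u$ in its right group. The two requirements involve disjoint coordinates, so this event has probability at least $\alpha\alpha'/4$.

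The events of different blocks are disjoint, by (4.1) applied to the right group of the earlier block and the left group of the later one. (This parallels the classical decomposition of a random walk at its minimum.) Thus $\lfloor N/(2l)\rfloor\,\alpha\alpha'\le4$. Since $l\le2/r$ and $\alpha\alpha'\le1$,

$$
N\le\frac{20}{r\alpha\alpha'}=\frac{80}{\gamma},\qquad\text{and so}\qquad n\le\frac{160H^2}{\gamma}.
$$

It follows that $\gamma=O(n^{-1}\log^2n)$ and $\rho_0=O(n^{-2/3}\log^{7/3}n)$, with absolute constants. Choosing $\omega$ large in (4.2) gives $\rho<t^{4/3-\epsilon}$ for all sufficiently small $t$. □

## 5. Illustration

Example 2.3 of Teoh et al. [17] describes a balanced trial that compares three new treatments with an existing one at four doses. Consider more generally a balanced trial with $d\le6$ new treatments, any number of doses, and normal responses with known variance. Each treatment mean is nondecreasing in dose, and at each dose the existing treatment has the smallest mean. Thus the rows follow a simple order and the columns follow a simple tree order.

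A lower set of ${\uparrow}v$, or an upper set of ${\downarrow}v$, is determined by the number of its cells in each of the $d+1$ rows. The row of $v$ contributes at least one cell. Hence

$$
N_k(v)\le\binom{k-1+d}{d}\le\binom{k+5}{6}.
$$

Insert this bound in (3.1), with $t\ge1.95$. By (3.5), the terms for $k=2$ and $k=3$ are at most $0.399$ and $0.135$. From then on, the ratio of successive terms is at most $0.15(k+6)/(k+1)<0.34$. The sum is therefore below

$$
0.399+0.135/0.66<0.61 .
$$

By Proposition 3.1, the RMLE plus or minus 1.96 standard errors covers the true mean with probability at least 95% in every cell of such a trial. This holds although the columns follow the very order under which the RMLE fails when treatments are numerous.

## 6. Discussion

For independent normal data in a balanced ordered matrix with known variance, the usual margin of error may be attached to the RMLE at levels of 80% or more, and to the row and column estimator at levels of 95% or more. These guarantees are exact, and hold for every cell, every ordered mean and every size of matrix. Universal domination, on the other hand, is out of reach of monotone order-respecting estimators when both dimensions are large.

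The thresholds 80% and 95% are sufficient conditions, and we do not claim that they are the smallest possible. The constant in Theorem 3.4 is too large for practical use, and so is the matrix size at which the proof of Theorem 4.1 takes effect. We have not determined the best exponent in that theorem, or whether a randomized or nonmonotone order-respecting estimator can dominate universally in every cell. Dependent entries, including the cumulative proportions analysed in [17], are not covered.
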